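\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,a4wide}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\YY}{\mathbb{Y}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\WW}{\mathbb{W}}
\newcommand{\JJ}{\mathbb{J}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\An}{\overline{\mathbf{A}}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\Si}{\boldsymbol{\Sigma}}
\newcommand{\Ga}{\boldsymbol{\Gamma}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\mc}{\mathrel{\triangleleft\!\triangleright}}

\newtheorem{theorem}{Theorem}
\numberwithin{theorem}{subsection}
\newtheorem{proposition}[theorem]{Proposition}
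\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\allowdisplaybreaks

\begin{document}
\title{Network effects without the network:\\ a jump dichotomy for the Graph Ornstein-Uhlenbeck process}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether the momentum and network effects of a Graph Ornstein-Uhlenbeck (GrOU) process can be estimated over a fixed time horizon when the graph is large, sparse and entirely unobserved. For independent L\'evy noises with finite moments, we show that this is possible if and only if the noise jumps. For any non-zero and unknown L\'evy measure, we estimate the momentum effect, the size of the network effect and the degree distribution at rate $d^{-1/2}$ up to logarithms, uniformly over all directed graphs of bounded degree on $d$ nodes. The sign of the network effect is recovered as soon as the jumps have a non-zero odd moment. The estimator needs only $O(\log^2 d)$ snapshots, and knowing the graph would not improve the exponent, although no method can recover more than a vanishing fraction of the edges. Under Brownian noise, in contrast, the stationary GrOU process on a random regular directed graph is mutually contiguous with $d$ independent Ornstein-Uhlenbeck processes, for every horizon and throughout the region where momentum dominates. Neither effect can then be estimated consistently.
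\end{abstract}

\noindent{\bf Keywords:} Ornstein-Uhlenbeck processes, L\'evy processes, unobserved networks, graphical modelling, cumulants, minimax rates, contiguity, permutation mixtures.

\section{Introduction}

L\'evy-driven Ornstein-Uhlenbeck (OU) processes are the basic continuous-time model of mean reversion, and placing one on the nodes of a graph gives a parsimonious description of many interacting time series. The Graph Ornstein-Uhlenbeck (GrOU) process of \citet{CV22a} is a continuous-time counterpart of the network autoregression of \citet{Zhu17}. In its simplest form it has two parameters, whatever the number $d$ of nodes. The \emph{momentum} effect $\theta_2$ measures how a node responds to its own value, and the \emph{network} effect $\theta_1$ how it responds to the average of its neighbours. The model has since been adapted to high-frequency data \citep{CV22b}, to long memory \citep{MV25} and to series indexed by edges \citep{ChV26}.

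The estimators of these two effects take the graph as an input, which \citet{CV22a} single out as a key limitation. Their remedy is to recover the graph first, by an Adaptive Lasso. Sparse drift estimation is now well developed \citep{BIM10,GM19,DS24,DJ26}, but its guarantees require a horizon which grows at least like $\log d$. Other approaches to missing link data also rely on a growing horizon \citep{DF16,PRS25}, or else on many independent small networks \citep{LQT23}. They leave open the case of one large network followed for a short time.

In this article the horizon $T$ is fixed, $d$ tends to infinity, and not a single edge is observed. The recovery of the graph is then out of reach: when the noise has a Brownian component, every method may miss all but a fraction $O(1/\log d)$ of the edges. We determine when the two effects can be estimated nonetheless.

First, we show that jumps are sufficient. A jump at one node changes the slope of the nodes which follow it. These changes are hidden by the noise on any given path, but their moments can be extracted from averages over the nodes. This yields an estimator of $\theta_2$, of $|\theta_1|$ and of the degree distribution, with error $d^{-1/2}$ up to logarithms on every graph of bounded degree (Theorem \ref{th:rate}). The sign of $\theta_1$ is found too if the jumps have a non-zero odd moment. The law of the noise is unknown, the observations are discrete, and a random sample of the nodes is enough. The method remains consistent on sparse undirected graphs with heavy-tailed degrees (Theorem \ref{th:consistency}).

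Second, we show that jumps are necessary. Under Brownian noise, the joint law of all the paths on a random $k$-regular directed graph is mutually contiguous with that of $d$ \emph{independent} OU processes with momentum $(\theta_2^2-\theta_1^2/k)^{1/2}$ (Theorem \ref{th:contiguity}). This holds for all $T$, all $k$ and all $|\theta_1|<\theta_2$. No procedure, whatever its computational cost, can then detect with vanishing error that there is a network at all.

Finally, these results combine into a dichotomy (Theorem \ref{th:dichotomy}). The minimax risk is $d^{-1/2+o(1)}$, as it would be with the graph known, if the L\'evy measure is non-zero. Otherwise it does not tend to zero. To the best of our knowledge, both halves are new.

Several ingredients have a history. Identification through non-normality goes back to \citet{Rei50}. \citet{RH26} use cumulants to identify the drift of a L\'evy-driven OU process, from many observations of the whole vector in fixed dimension. Reading the size and the rate of unseen inputs from the cumulants of a shot noise is classical in physiology \citep{Seg85}. That a single node of a random asymmetric linear network looks like an OU process is known from mean-field theory \citep{CS87}; Theorem \ref{th:contiguity} concerns all the nodes jointly. Its closest relatives are results on broken samples of independent pairs \citep{BH05,JWX25} and on shuffled independent variables \citep{HNW24}. We borrow a permanent inequality from the latter, and a chaos expansion in the manner of \citet{HLP24}. The additional step is a decomposition which reduces a strongly dependent system of paths to finitely many shuffles of independent ones.

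Section \ref{sec:model} sets out the model, and the estimators are constructed in Section \ref{sec:estimators}. Sections \ref{sec:jumps} and \ref{sec:brownian} contain the asymptotic theory with and without jumps, and Section \ref{sec:dichotomy} the dichotomy. The proofs are collected in Appendix \ref{app}.

\section{A GrOU process on an unobserved graph}\label{sec:model}

In this section, we describe the graphs, the noise and the data.

\subsection{Notations}

We write $\|\cdot\|$ for Euclidean, Hilbert and operator norms, $|\mathbf M|$ for the entrywise absolute value of a matrix, $\preceq$ for the order of Hermitian matrices, $\one$ for the vector of ones and $\ind$ for an indicator. The coefficient of $\eta^q$ in a power series $h$ is $[\eta^q]h$. Two sequences of probability measures are mutually contiguous, written $P_d\mc P_d'$, if $P_d(E_d)\to0$ is equivalent to $P'_d(E_d)\to0$ for all events $E_d$. This relation is transitive, and it is preserved when the same Markov kernels are applied to both sides. The positive constants $c,C$ may change from line to line. They never depend on $d$, on the graph or on the sample sizes.

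\subsection{The OU process on a graph}

Let $\A=(a_{ij})$ be a $d\times d$ matrix with entries in $\{0,1\}$ and zero diagonal, where $a_{ij}=1$ means that $j$ is a neighbour of $i$. Suppose that every degree $n_i:=\sum_ja_{ij}$ is positive, and put $\An:=(a_{ij}/n_i)$. For $\bth=(\theta_1,\theta_2)$ with $|\theta_1|<\theta_2$, the GrOU process $\YY_t=(Y^{(1)}_t,\dots,Y^{(d)}_t)^\top$ solves
\begin{equation}\label{eq:sde}
d\YY_t=-\Q\YY_t\,dt+d\LL_t,\qquad \Q:=\theta_2\Id+\theta_1\An .
\end{equation}
The parameter belongs to a known compact set $\Theta\subset\{|\theta_1|<\theta_2\}$. The degree distribution is $p=(p_k)_{k\ge1}$, where $p_k:=\#\{i:n_i=k\}/d$.

\begin{definition}\label{def:graphs}
Let $K\ge1$ be an integer. The class $\mathcal G_d(K)$ consists of the directed graphs for which all row and column sums of $\A$ are at most $K$. The class $\mathcal U_d(K)$ consists of the undirected graphs with $d^{-1}\sum_in_i\le K$ and $\max_in_i\le d^{1-1/K}$.
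\end{definition}

\subsection{The L\'evy noise and the stationary solution}

\begin{assumption}\label{as:noise}
Let $\nu_1,\dots,\nu_d$ be i.i.d.\ random L\'evy measures on $\R$, whose law depends neither on $d$ nor on the graph, and let $\mathcal F_0:=\sigma(\YY_0,\nu_1,\dots,\nu_d)$. We have
$$\LL_t=\boldsymbol bt+\Si^{1/2}\WW_t+\JJ_t,$$
where, given $\mathcal F_0$, the processes $\WW,J^{(1)},\dots,J^{(d)}$ are independent, $\WW$ is a standard Brownian motion, and $J^{(i)}$ is a centred pure-jump L\'evy process with L\'evy measure $\nu_i$. There are constants $M_1,M_2,\dots$ such that, for all $i$ and all integers $m\ge2$,
$$|b_i|+\sum_j|\Sigma_{ij}|\le M_1,\qquad \int|z|^m\nu_i(dz)\le M_m\ \text{ a.s.},\qquad \E|Y^{(i)}_0|^m\le M_m .$$
\end{assumption}

We put $\kappa_{m,i}:=\int z^m\nu_i(dz)$ and $\kappa_m:=\E\kappa_{m,i}$. We say that \emph{the noise jumps} if $\kappa_2>0$, in which case $\kappa_m>0$ for every even $m$. The basic example is a common deterministic measure $\nu_i=\nu$. Random $\nu_i$ allow for heterogeneous nodes, for instance for only a small proportion of nodes which jump at all. None of $\boldsymbol b$, $\Si$, $(\nu_i)$ and $(M_m)$ is known.

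\begin{remark}\label{rem:stationary}
Stationarity is allowed but not required. The row sums of $|e^{-t\Q}|$ are at most $e^{-(\theta_2-|\theta_1|)t}$. Hence the coordinates of the stationary value $\YY_0=\int_{-\infty}^0e^{t\Q}d\LL_t$ have bounded cumulants of each order given $(\nu_i)$, and they satisfy the moment condition.
\end{remark}

\subsection{Observations}

The horizon $T>0$ is fixed. We observe $Y^{(i)}_{jT/N}$ for $0\le j\le N$ and $i\in\mathcal I$. Here $\mathcal I$ is a uniformly chosen set of $s$ nodes, independent of the process, with $3\le s\le d$. The case $s=d$ is that of a fully observed population. If $s$ is much smaller than $\sqrt d$ and the degrees are bounded, the sample typically contains no pair of neighbours.

\section{Small-time moments and estimators}\label{sec:estimators}

In this section, we find statistics whose small-time expansion depends on the graph only through $p$ and one further scalar, and we turn them into estimators. Throughout, Assumption \ref{as:noise} holds and
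$$\varepsilon:=s^{-1/2}\ \text{ if }\A\in\mathcal G_d(K),\qquad \varepsilon:=s^{-1/2}+d^{-1/(2K)}\ \text{ if }\A\in\mathcal U_d(K).$$

\subsection{The moment expansion}

Let $r\ge3$ and $0\le\eta\le T/(2r)$. With $\Delta_a^{(i)}:=Y^{(i)}_{a\eta}-Y^{(i)}_{(a-1)\eta}$, define
$$\widehat h_r(\eta):=\frac1s\sum_{i\in\mathcal I}\prod_{a=1}^r\big(\Delta^{(i)}_a-\Delta^{(i)}_{a+r}\big),\qquad \widehat v_r(\eta):=\frac1s\sum_{i\in\mathcal I}\big(\Delta^{(i)}_1\big)^r,$$
and let $h_r(\eta)$ and $v_r(\eta)$ be their conditional expectations given $\mathcal F_0$.

A jump of size $z$ at a neighbour $j$ changes the slope of $Y^{(i)}$ by $-Q_{ij}z$. If it occurs near time $r\eta$, all $r$ factors in $\widehat h_r$ register it. The node's own noise enters these factors over disjoint intervals, so that its leading contribution has mean zero.

The parameter which appears in the expansion is $\vartheta:=(\theta_1,\theta_2,\chi,p)$, where
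$$\chi:=d^{-1}\tr(\Q^2)=\theta_2^2+\theta_1^2\,d^{-1}\tr(\An^2)\in[\theta_2^2,2\theta_2^2].$$
Its true value is denoted by $\vartheta_0$, and we put
\begin{equation}\label{eq:Lambda}
\Lambda_r(\vartheta):=\theta_1^r\sum_kp_kk^{1-r}+\theta_2^r-r\chi\,\theta_2^{r-2}.
\end{equation}

\begin{proposition}\label{prop:moments}
For each $r\ge3$ there is a constant $C$ with the following properties.
\begin{enumerate}[(i)]
\item The functions $h_r$ and $v_r$ extend to entire functions, and $\E\sup_{|\eta|\le9T}(|h_r(\eta)|+|v_r(\eta)|)\le C$.
\item For $0\le\eta\le T/(2r)$, we have $\E|\widehat h_r(\eta)-h_r(\eta)|^2+\E|\widehat v_r(\eta)-v_r(\eta)|^2\le C\varepsilon^2$.
\item We have $\E\big|[\eta^{r+1}]h_r-\kappa_r\Lambda_r(\vartheta_0)\big|+\E\big|[\eta]v_r-\kappa_r\big|\le C\varepsilon$.
\end{enumerate}
\end{proposition}
\begin{proof}See Appendix \ref{app:moments}.\end{proof}

\subsection{Extrapolation}

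Dividing $\widehat h_r(\eta)$ by $\eta^{r+1}$ for one small $\eta$ would lose a power of $s$. We use analyticity instead, following the principle that polynomial fits on an equispaced grid are stable when the degree is at most of the order of the square root of the grid size \citep{EZ64,DT19}. Let
$$D=D_r:=\Big\lfloor\min\big(\log s,\sqrt{N/(4r)}\big)\Big\rfloor .$$
If $D\le r$, put $\widehat H_r=\widehat\kappa_r=0$. Otherwise, consider the grid
$$\eta_j:=j\,\frac TN\Big\lfloor\frac{N}{4rD^2}\Big\rfloor,\qquad 0\le j\le2D^2,$$
on which $\widehat h_r$ and $\widehat v_r$ can be computed from the data. Fit to each of them a polynomial of degree at most $D$, by minimising the maximal error on the grid. Let $\widehat H_r$ be the coefficient of $\eta^{r+1}$ in the first polynomial, and $\widehat\kappa_r$ the coefficient of $\eta$ in the second.

\begin{proposition}\label{prop:extrapolation}
For each $r\ge3$ there is a constant $C$ such that
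$$\E|\widehat H_r-\kappa_r\Lambda_r(\vartheta_0)|+\E|\widehat\kappa_r-\kappa_r|\le C\Big((\log s)^{2r+3}\varepsilon+e^{-\sqrt{N/(4r)}}\Big).$$
\end{proposition}
\begin{proof}See Appendix \ref{app:extrapolation}.\end{proof}

\subsection{The minimum distance estimator}

Let $\mathcal P$ be the set of $\vartheta$ such that $\bth\in\Theta$, $\chi\in[\theta_2^2,2\theta_2^2]$, and $p$ is a distribution on $\{1,2,\dots\}$ with mean at most $K$. It is compact when $p$ is given the $\ell^1$ norm. Let $\mathcal P_K\subseteq\mathcal P$ be the subset on which $p$ is supported by $\{1,\dots,K\}$. For $R\le\infty$, define the contrast
$$\mathcal C_R(\vartheta):=\sum_{r=3}^R2^{-r}\min\big(1,|\widehat H_r-\widehat\kappa_r\Lambda_r(\vartheta)|\big).$$
Only finitely many of its terms are non-zero. The estimators are measurable minimisers of this contrast, and the next lemma shows what they identify.

\begin{lemma}\label{lem:identification}
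\begin{enumerate}[(i)]
\item On $\mathcal P$, the values $\Lambda_4,\Lambda_6,\Lambda_8,\dots$ determine $|\theta_1|$, $\theta_2$ and $\chi$. They also determine $p$ if $\theta_1\ne0$.
\item If $\theta_1\neq0$ on $\Theta$, then for all $\vartheta,\vartheta'\in\mathcal P_K$,
$$\big||\theta_1|-|\theta_1'|\big|+|\theta_2-\theta_2'|+|\chi-\chi'|+\|p-p'\|_1\le C\max_{r\in\{4,6,\dots,4K+10\}}|\Lambda_r(\vartheta)-\Lambda_r(\vartheta')|.$$
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix \ref{app:identification}.\end{proof}

\section{Asymptotic theory in the presence of jumps}\label{sec:jumps}

\subsection{Graphs of bounded degree}

\begin{theorem}[Rate of convergence]\label{th:rate}
Suppose that Assumption \ref{as:noise} holds, that the noise jumps and that $\theta_1\ne0$ on $\Theta$. Fix an integer $R\ge4K+10$, and let $\widehat\vartheta$ minimise $\mathcal C_R$ over $\mathcal P_K$. Then, for all $\A\in\mathcal G_d(K)$ and $\bth\in\Theta$,
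$$\E\Big[\big||\widehat\theta_1|-|\theta_1|\big|+|\widehat\theta_2-\theta_2|+\|\widehat p-p\|_1\Big]\le C\bigg(\frac{(\log s)^{2R+3}}{\sqrt s}+e^{-\sqrt{N/(4R)}}\bigg).$$
If $\kappa_r\ne0$ for some odd $r$ with $3\le r\le R$, the same bound holds for $\E|\widehat\theta_1-\theta_1|$.
\end{theorem}
\begin{proof}See Appendix \ref{app:upper}.\end{proof}

The second term is negligible once $N\ge R(\log s)^2$. The bound does not involve $d$, so the sample may be an arbitrarily small part of the network.

\subsection{Sparse graphs with unbounded degrees}

\begin{theorem}[Consistency]\label{th:consistency}
Suppose that Assumption \ref{as:noise} holds and that the noise jumps. Let $\widehat\vartheta$ minimise $\mathcal C_\infty$ over $\mathcal P$. Then, as $s\to\infty$ and $N\to\infty$ at any relative speed,
$$\big||\widehat\theta_1|-|\theta_1|\big|+|\widehat\theta_2-\theta_2|+|\theta_1|\,\|\widehat p-p\|_1\xrightarrow{\ p\ }0,$$
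uniformly over $d\ge s$, $\A\in\mathcal G_d(K)\cup\mathcal U_d(K)$ and $\bth\in\Theta$. If $\kappa_r\ne0$ for some odd $r\ge3$, then $\widehat\theta_1$ itself is uniformly consistent.
\end{theorem}
\begin{proof}See Appendix \ref{app:upper}.\end{proof}

Here $\Theta$ may contain points with $\theta_1=0$. In particular, the absence of a network effect can be tested consistently.

\begin{remark}\label{rem:sign}
Some asymmetry is needed to read the sign of $\theta_1$ from the laws of individual nodes. Take a stationary process on a bipartite graph, with independent symmetric noises. Changing the sign of every path on one side turns $\theta_1$ into $-\theta_1$ and preserves the law of each node. We do not decide when the joint law reveals the sign in that case.
\end{remark}

\section{Asymptotic theory under Brownian noise}\label{sec:brownian}

In this section $\LL=\WW$, the process is stationary, and all $d$ paths are observed continuously on $[0,T]$.

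\subsection{Contiguity with independent nodes}

A directed graph is $k$-regular if all row and column sums of $\A$ equal $k$. Let $P_d^{\bth,k}$ be the law of $(\YY_t)_{0\le t\le T}$ when $\A$ is drawn uniformly among these graphs and is not revealed. Let $\mu_\lambda$ be the law on $C[0,T]$ of the stationary solution of $dX_t=-\lambda X_tdt+dW_t$.

\begin{theorem}[Contiguity]\label{th:contiguity}
Let $T>0$, $k\ge1$ and $|\theta_1|<\theta_2$. Then, as $d\to\infty$,
$$P_d^{\bth,k}\mc\mu_{\theta_*}^{\otimes d},\qquad\text{where}\quad\theta_*:=\sqrt{\theta_2^2-\theta_1^2/k}.$$
\end{theorem}
\begin{proof}See Appendix \ref{app:contiguity}.\end{proof}

All the models with the same value of $\theta_*$ are therefore mutually contiguous, and one of them, $\bth=(0,\theta_*)$, has no network effect. A test of $\theta_1=0$ whose level tends to zero has power tending to zero. An estimator which is consistent in the absence of a network effect converges under $P_d^{\bth,k}$ to $(0,\theta_*)$.

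\subsection{Shuffled samples}

A uniform random graph is invariant under relabelling, so the data amount to a shuffled list of paths. The proof of Theorem \ref{th:contiguity} rests on two lemmas about such lists. For probability measures $P_1,\dots,P_n$ on a common space, let
$$\Sym(P_1,\dots,P_n):=\frac1{n!}\sum_{\pi}P_{\pi(1)}\otimes\dots\otimes P_{\pi(n)},$$
where the sum is over all permutations. Both lemmas concern triangular arrays whose length $n$ tends to infinity.

\begin{lemma}\label{lem:shuffle}
Let $\mu$ be a probability measure on a Polish space, and let $P_i$ have density $1+u_i\in L^2(\mu)$. Put $\bar u:=n^{-1}\sum_iu_i$ and $B_n:=n^{-1}\sum_iu_i\otimes u_i$, an operator on $L^2(\mu)$. Suppose that
\begin{enumerate}[(a)]
\item $\sqrt n\,\bar u\to v$ in $L^2(\mu)$;
\item $B_n\to B$ in Hilbert-Schmidt norm, with $\|B\|<1$;
\item $\tr B_n$ is bounded and $n^{-1}\max_i\|u_i\|^2\to0$.
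\end{enumerate}
Then $\Sym(P_1,\dots,P_n)\mc\mu^{\otimes n}$.
\end{lemma}
\begin{proof}See Appendix \ref{app:shuffle}.\end{proof}

Now let $\gamma$ be a centred Gaussian measure on $C[0,T]$ with Cameron-Martin space $H$, and let $\gamma_z$ be its translate by $z\in H$.

\begin{lemma}\label{lem:gaussian}
Let $Z_1^*,\dots,Z_n^*$ be jointly Gaussian, centred and $H$-valued, with a common marginal law which does not depend on $n$. Let $\mu$ be the convolution of this law with $\gamma$. Suppose that, for some constant $C_0$ and all continuous linear functionals $l_i$ on $H$,
\begin{equation}\label{eq:bessel}
\Var\Big(\sum_il_i(Z_i^*)\Big)\le C_0\sum_i\Var\big(l_i(Z^*_i)\big).
\end{equation}
Let $Z_1,\dots,Z_n$ be $H$-valued with $\sum_i\|Z_i-Z_i^*\|_H^2=O_p(1)$. Then, for any jointly measurable random sets $E_n\subseteq C[0,T]^n$,
$$\Sym(\gamma_{Z_1},\dots,\gamma_{Z_n})(E_n)\xrightarrow{\ p\ }0\quad\Longleftrightarrow\quad\mu^{\otimes n}(E_n)\xrightarrow{\ p\ }0 .$$
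\end{lemma}
\begin{proof}See Appendix \ref{app:gaussian}.\end{proof}

The constant $C_0$ is arbitrary. This is why Theorem \ref{th:contiguity} needs no smallness condition on $\theta_1$ or $T$.

\section{The dichotomy}\label{sec:dichotomy}

We now compare the two cases in a common setting. Let $\LL=\WW+\JJ$, with a common L\'evy measure $\nu$ such that $\int|z|^m\nu(dz)<\infty$ for all $m\ge2$. The process is stationary, and all paths are observed continuously on $[0,T]$.

\subsection{Minimax risk}

Let $\Theta\subset\{0<|\theta_1|<\theta_2\}$ be compact with non-empty interior. Let $\psi(\bth)$ stand for either $|\theta_1|$ or $\theta_2$, and define
$$\mathcal R_d:=\inf_{\widehat\psi}\ \sup_{\bth\in\Theta}\ \sup_{\A\in\mathcal G_d(K)}\E|\widehat\psi-\psi(\bth)|,$$
where the infimum is over all measurable functions of the paths.

\begin{theorem}[Jumps are necessary and sufficient]\label{th:dichotomy}
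Let $T>0$ and $K\ge1$.
\begin{enumerate}
\item If $\nu\ne0$, then $c\,d^{-1/2}\le\mathcal R_d\le C(\log d)^{8K+23}d^{-1/2}$ for large $d$. The upper bound is attained without knowledge of $\nu$. The lower bound holds even if $\nu$ and the graph are known.
\item If $\nu=0$, then $\liminf_{d\to\infty}\mathcal R_d>0$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix \ref{app:dichotomy}.\end{proof}

\subsection{The graph remains hidden}

The first case does not arise because jumps give the graph away.

\begin{proposition}\label{prop:edges}
Fix $\bth$ and $\nu$, and let $\A$ be a uniformly random directed cycle through all $d$ nodes. Let $\widehat E$ be any set of at most $Kd$ ordered pairs of nodes, chosen as a function of the paths. Then the expected number of true edges in $\widehat E$ is at most $Cd/\log d$.
\end{proposition}
\begin{proof}See Appendix \ref{app:dichotomy}.\end{proof}

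\section{Conclusion}

We have studied the GrOU process on a large unobserved graph over a fixed horizon. Any jump component with finite moments makes the momentum effect, the size of the network effect and the degree distribution estimable at a nearly parametric rate, from discrete observations of a sample of nodes. Without jumps, a typical regular directed network cannot be consistently distinguished from no network.

Several questions remain. We have not optimised the logarithmic factor, and we do not know whether one is needed. The estimator uses moments whose order grows with the degree bound, so its constants are large, and jumps with infinite moments are not covered. Necessity is proved on directed graphs, and the Brownian problem restricted to undirected graphs is open, as is the sign problem of Remark \ref{rem:sign}.

\appendix
\section{Proofs}\label{app}

\subsection{Proof of Proposition \ref{prop:moments}}\label{app:moments}

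Let $g:[0,2r]\to[-1,1]$ be a step function with $g(0)=0$. Solving \eqref{eq:sde} and applying Fubini's theorem gives
$$U(g):=\int_0^{2r\eta}g(t/\eta)\,d\YY_t=\Phi_g(0)\YY_0+\int_0^{2r\eta}\Phi_g(t/\eta)\,d\LL_t,$$
where
$$\Phi_g(u):=g(u)\Id-\eta\Q\int_u^{2r}g(w)e^{-\eta(w-u)\Q}dw .$$
Given $\mathcal F_0$, the mean of $U(g)$ is $\Phi_g(0)\YY_0+\eta\int\Phi_g\,du\;\boldsymbol b$. For $m\ge2$, the joint cumulant of $U^{(i_1)}(g_1),\dots,U^{(i_m)}(g_m)$ is
\begin{equation}\label{eq:cumulant}
\eta\sum_j\kappa_{m,j}\int\prod_{a=1}^m(\Phi_{g_a})_{i_aj}\,du+\ind_{\{m=2\}}\,\eta\int\big(\Phi_{g_1}\Si\Phi_{g_2}^\top\big)_{i_1i_2}du .
\end{equation}
All integrals in $u$ are over $[0,2r]$. With $f_a:=\ind_{(a-1,a]}-\ind_{(a+r-1,a+r]}$, the summands of $\widehat h_r$ and $\widehat v_r$ are $\prod_{a\le r}U^{(i)}(f_a)$ and $U^{(i)}(\ind_{(0,1]})^r$. Their conditional expectations are sums, over the partitions of the $r$ factors, of products of cumulants.

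\paragraph{Analyticity} The means and cumulants above are entire in $\eta$. Let $\Ga:=\exp(36rT|\Q|)$, whose row sums are bounded by a constant. The power series of $1+xe^x$ is dominated termwise by that of $e^{2x}$, so $|\Phi_g(u)|\le\Ga$ entrywise for complex $|\eta|\le9T$. On this disc, the cumulants of order at least two are therefore bounded by $C$. The mean of $U^{(i)}(g)$ is bounded by $C+(\Ga|\YY_0|)_i$, which has bounded moments of each order. This proves (i).

\paragraph{Fluctuations} We first check that
\begin{equation}\label{eq:columns}
d^{-2}\|\Ga^\top\one\|^2\le C\varepsilon^2 .
\end{equation}
On $\mathcal G_d(K)$, the column sums of $|\Q|$, hence those of $\Ga$, are bounded, and the left side is at most $C/d$. On $\mathcal U_d(K)$, we have $n_i(\An^l)_{ij}=n_j(\An^l)_{ji}$ and $n_i\ge1$, so the $j$-th column sum of $\An^l$ is at most $n_j$ for all $l\ge0$. Thus $(\Ga^\top\one)_j\le Cd^{1-1/K}$. These entries sum to at most $Cd$, and \eqref{eq:columns} follows.

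Let $X_i$ be the $i$-th summand of either statistic. The conditional covariance of $X_i$ and $X_{i'}$ is the sum over those partitions of the $2r$ factors in which some block meets both groups. By \eqref{eq:cumulant}, the cumulant of such a block is bounded by $C(\Ga(\Id+|\Si|)\Ga^\top)_{ii'}$. The product of the remaining cumulants has bounded absolute expectation. The symmetric matrix $|\Si|$ has norm at most $M_1$, so
$$\E\Var\Big(d^{-1}\sum_{i\le d}X_i\,\Big|\,\mathcal F_0\Big)\le Cd^{-2}\|\Ga^\top\one\|^2\le C\varepsilon^2 .$$
Averaging over $\mathcal I$ rather than over all the nodes adds a mean squared error of at most $(sd)^{-1}\sum_i\E X_i^2\le C/s$. This proves (ii).

\paragraph{The leading coefficients} Here $O(\eta^q)$ denotes a power series with no term of degree below $q$. Let $F_a(u):=\int_0^uf_a$ and $G_a(u):=-\int_u^{2r}F_a$. Then $F_a'=f_a$, $G_a'=F_a$, the function $F_a$ vanishes at $0$ and $2r$, and
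$$\Phi_{f_a}=f_a\Id+\eta F_a\Q+\eta^2G_a\Q^2+O(\eta^3).$$
In particular the mean of $U(f_a)$ is $O(\eta^2)$.

Let $V\subseteq\{1,\dots,r\}$ have $m\ge2$ elements, and put $F_V:=\prod_{a\in V}F_a$. For $j\ne i$,
$$\prod_{a\in V}(\Phi_{f_a})_{ij}=\eta^mQ_{ij}^mF_V+O(\eta^{m+1}).$$
For $j=i$ we use $Q_{ii}=\theta_2$ and the fact that $f_af_{a'}=0$ for $a\ne a'$. This gives
$$\prod_{a\in V}(\Phi_{f_a})_{ii}=(\eta\theta_2)^{m-1}F_V'+\eta^m\theta_2^mF_V+\eta^m\theta_2^{m-2}(\Q^2)_{ii}\sum_{a\in V}G_aF'_{V\setminus\{a\}}+O(\eta^{m+1}).$$
Now $\int F_V'=0$, and integration by parts gives $\int G_aF'_{V\setminus\{a\}}=-\int F_V$. Hence the jump part of the cumulant of $(U^{(i)}(f_a))_{a\in V}$ equals
\begin{equation}\label{eq:leading}
\eta^{m+1}\Big(\sum_j\kappa_{m,j}Q_{ij}^m-m\,\kappa_{m,i}\,\theta_2^{m-2}(\Q^2)_{ii}\Big)\int F_V\,du+O(\eta^{m+2}).
\end{equation}
For $m=2$, the Brownian part is $\eta^2(\Q\Si)_{ii}\int F_V'+O(\eta^3)=O(\eta^3)$.

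Every block of size $m\ge1$ thus contributes $O(\eta^{m+1})$, and a partition into $l$ blocks contributes $O(\eta^{r+l})$. Only the one-block partition affects the coefficient of $\eta^{r+1}$, and it has no Brownian part since $r\ge3$. Moreover $\prod_{a\le r}F_a(u)=\max(0,1-|u-r|)$, whose integral is one. Averaging \eqref{eq:leading} over $i$ gives
$$[\eta^{r+1}]h_r=\frac1d\sum_j\kappa_{r,j}w_j,\qquad w_j:=\sum_iQ_{ij}^r-r\theta_2^{r-2}(\Q^2)_{jj}.$$
Row $i$ of $\Q$ has $n_i$ non-zero entries off the diagonal at most, all equal to $\theta_1/n_i$, so $d^{-1}\sum_jw_j=\Lambda_r(\vartheta_0)$. The $\kappa_{r,j}$ are i.i.d.\ and bounded, and $|w_j|\le C(\Ga^\top\one)_j$. By \eqref{eq:columns}, the coefficient has mean $\kappa_r\Lambda_r(\vartheta_0)$ and variance at most $C\varepsilon^2$.

Finally, every cumulant of $U^{(i)}(\ind_{(0,1]})$ is $O(\eta)$, and the $r$-th is $\eta\kappa_{r,i}+O(\eta^2)$. So $[\eta]v_r=d^{-1}\sum_i\kappa_{r,i}$, which completes (iii).\qed

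\subsection{Proof of Proposition \ref{prop:extrapolation}}\label{app:extrapolation}

We prove the bound $C(D^{2r+3}\varepsilon+e^{-D})$. It implies the claim, because $D\le\log s$ and $e^{-D}\le e\,(s^{-1}+e^{-\sqrt{N/(4r)}})$. The bound is trivial if $D\le r$.

Otherwise, the last grid point $\eta_*$ lies in $[T/(4r),T/(2r)]$. Let $P$ be a polynomial of degree at most $D$, and let $\|P\|_\infty$ be its supremum norm on $[0,\eta_*]$. Markov's inequality for polynomials states that $\|P'\|_\infty\le2D^2\eta_*^{-1}\|P\|_\infty$. Every point of the interval is within $\eta_*/(4D^2)$ of the grid, so $\|P\|_\infty\le2\max_j|P(\eta_j)|$. Iterating the inequality gives
\begin{equation}\label{eq:markov}
|[\eta^q]P|\le CD^{2q}\max_j|P(\eta_j)|,\qquad q\le r+1 .
\end{equation}

Let $\widehat P$ be the fit to $\widehat h_r$, and let $P_0$ be the Taylor polynomial of $h_r$ of degree $D$. By Cauchy's estimates, $|h_r-P_0|\le9^{-D}\sup_{|\eta|\le9T}|h_r|$ on $[0,\eta_*]$. The optimality of $\widehat P$ and Proposition \ref{prop:moments}(i)--(ii) yield
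$$\E\max_j|(\widehat P-P_0)(\eta_j)|\le2\,\E\max_j|(\widehat h_r-P_0)(\eta_j)|\le C(D\varepsilon+9^{-D}).$$
We conclude by \eqref{eq:markov} with $q=r+1$ and by Proposition \ref{prop:moments}(iii). The same argument with $q=1$ applies to $\widehat\kappa_r$.\qed

\subsection{Proof of Lemma \ref{lem:identification}}\label{app:identification}

Write $t:=|\theta_1|$.

(i) Since $t<\theta_2$, we have $\Lambda_r/(r\theta_2^{r-2})\to-\chi<0$ as $r\to\infty$. The even terms therefore determine $\theta_2=\lim|\Lambda_r|^{1/r}$, then $\chi$, and then the numbers $\sum_kkp_k(t/k)^r$ for even $r\ge4$. These are the moments of the compactly supported finite measure $\sum_kkp_k(t/k)^4\delta_{(t/k)^2}$, which is thus determined. It vanishes if and only if $t=0$. If $t>0$, the integral of $y^{-3/2}$ against it equals $\sum_kp_kt=t$, and its atoms then give $p$.

(ii) For a smooth function $\varphi$ on $(0,\infty)$, let
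$$\Lambda_\vartheta(\varphi):=\sum_{k\le K}kp_k\varphi(t/k)+\varphi(\theta_2)-\frac{\chi}{\theta_2}\varphi'(\theta_2),$$
so that $\Lambda_r(\vartheta)=\Lambda_\vartheta(x^r)$ for even $r$. The map $\Psi:(t,\theta_2,\chi,p)\mapsto(\Lambda_4,\Lambda_6,\dots,\Lambda_{4K+10})$ records $\Lambda_\vartheta(\varphi)$ for all $\varphi(x)=x^4P(x^2)$ with $\deg P\le2K+3$. By Hermite interpolation, such a $\varphi$ can be given any prescribed values and successive derivatives at distinct points of $(0,\infty)$, provided there are at most $2K+4$ conditions.

The difference $\Lambda_\vartheta-\Lambda_{\vartheta'}$ involves at most $2K+4$ such values. If $\Psi$ agrees at the two points, then $\Lambda_\vartheta=\Lambda_{\vartheta'}$ on all smooth $\varphi$. The derivative terms give $\theta_2=\theta_2'$ and $\chi=\chi'$. The choice $\varphi(x)=x$ then gives $t=t'$, and the atoms give $p=p'$. So $\Psi$ is injective on the parameter set.

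The derivative of $\Lambda_\vartheta(\varphi)$ in a direction $(\dot t,\dot\theta_2,\dot\chi,\dot p)$ is
$$\sum_k\big(k\dot p_k\varphi(t/k)+\dot tp_k\varphi'(t/k)\big)+\Big(\dot\theta_2+\frac{\chi\dot\theta_2}{\theta_2^2}-\frac{\dot\chi}{\theta_2}\Big)\varphi'(\theta_2)-\frac{\chi\dot\theta_2}{\theta_2}\varphi''(\theta_2).$$
The points $t/k$ and $\theta_2$ are distinct, and $2K+3$ conditions are involved. If this expression vanishes for all admissible $\varphi$, then every coefficient vanishes. Since $\chi>0$ and some $p_k$ is positive, the direction is zero. So the derivative of $\Psi$ is injective.

Suppose that the inequality failed along a sequence of pairs, with constants tending to infinity. By compactness and injectivity, both members would converge to the same point along a subsequence. Their normalised differences would accumulate at a unit vector in the kernel of the derivative, which is impossible.\qed

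\subsection{Proof of Theorems \ref{th:rate} and \ref{th:consistency}}\label{app:upper}

Define
\begin{align*}
\mathcal C^0_R(\vartheta,\vartheta_0)&:=\sum_{r=3}^R2^{-r}\min\big(1,|\kappa_r|\,|\Lambda_r(\vartheta)-\Lambda_r(\vartheta_0)|\big),\\
e_R&:=\sum_{r=3}^R2^{-r}\min\Big(1,|\widehat H_r-\kappa_r\Lambda_r(\vartheta_0)|+|\widehat\kappa_r-\kappa_r|\sup_{\mathcal P}|\Lambda_r|\Big).
\end{align*}
Then $|\mathcal C_R(\vartheta)-\mathcal C_R^0(\vartheta,\vartheta_0)|\le e_R$ on $\mathcal P$. Since $\vartheta_0$ is admissible in each minimisation,
\begin{equation}\label{eq:basic}
\mathcal C^0_R(\widehat\vartheta,\vartheta_0)\le2e_R .
\end{equation}

For Theorem \ref{th:rate}, $R$ is finite and the $\Lambda_r$ are bounded. Hence \eqref{eq:basic} gives $|\Lambda_r(\widehat\vartheta)-\Lambda_r(\vartheta_0)|\le Ce_R$ whenever $\kappa_r\neq0$, and in particular for even $r$. By Lemma \ref{lem:identification}(ii), the error in $(|\theta_1|,\theta_2,\chi,p)$ is at most $Ce_R$. Proposition \ref{prop:extrapolation} bounds $\E e_R$ as required. If $\kappa_r\ne0$ for an odd $r$, the error in $\theta_1^r\sum_kp_kk^{1-r}$ is also at most $Ce_R$. This quantity has the sign of $\theta_1$ and is bounded away from zero on $\mathcal P_K$. A wrong sign thus forces $e_R\ge c$, and $|\widehat\theta_1-\theta_1|\le Ce_R$ in all cases.

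For Theorem \ref{th:consistency}, we have $(\log s)^{2r+3}\varepsilon\to0$ for each $r$, because $d\ge s$. By Proposition \ref{prop:extrapolation} and dominated convergence, $\E e_\infty\to0$ uniformly. The function $\mathcal C^0_\infty$ and the loss in the statement are continuous on the compact set $\mathcal P\times\mathcal P$. By Lemma \ref{lem:identification}(i), the loss vanishes wherever $\mathcal C^0_\infty$ does. So the loss is uniformly small when $\mathcal C_\infty^0$ is small, and \eqref{eq:basic} concludes. If an odd $\kappa_r$ is non-zero, then $\mathcal C^0_\infty=0$ also forces the two values of $\theta_1$ to agree, and the same argument applies.\qed

\subsection{Proof of Lemma \ref{lem:shuffle}}\label{app:shuffle}

For $\tau\in\R$, let
$$L_n(\tau):=\frac1{n!}\sum_\pi\prod_{j=1}^n\big(1+\tau u_{\pi(j)}(x_j)\big)=\sum_{m=0}^n\tau^mL_{n,m},$$
so that $L_n(1)$ is the likelihood ratio. Here $L_{n,m}=\sum_{j_1<\dots<j_m}K_{n,m}(x_{j_1},\dots,x_{j_m})$, where $K_{n,m}$ is the average of $u_{i_1}\otimes\dots\otimes u_{i_m}$ over distinct indices. The $u_i$ have mean zero, so the $L_{n,m}$ are orthogonal in $L^2(\mu^{\otimes n})$.

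\paragraph{A second moment bound} This step follows \citet{HNW24}. Fix $\tau>1$ and $\beta<1$ such that $\tau^2\|B_n\|\le\beta$ for large $n$. Let $G$ be the Gram matrix of the functions $1+\tau u_i$. Then $\|L_n(\tau)\|^2=\operatorname{per}(G)/n!$, where $\operatorname{per}$ is the permanent. Let $\zeta$ be a circular complex Gaussian vector with covariance $G$, and let $\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues of $G/n$. Wick's formula and the inequality of arithmetic and geometric means give
$$\frac{\operatorname{per}(G)}{n!}=\frac{\E\prod_i|\zeta_i|^2}{n!}\le\frac1{n!}\E\Big(\frac1n\sum_i|\zeta_i|^2\Big)^n=\sum_{\alpha_1+\alpha_2+\dots=n}\ \prod_j\lambda_j^{\alpha_j}.$$
The last equality holds because $n^{-1}\sum_i|\zeta_i|^2$ is a sum of independent exponential variables with means $\lambda_j$.

The non-zero $\lambda_j$ are the non-zero eigenvalues of the operator
$$\begin{pmatrix}1&\tau\bar u^\top\\ \tau\bar u&\tau^2B_n\end{pmatrix},$$
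written in blocks along the constants and their orthogonal complement. Hence $\lambda_1\ge1$, $\lambda_2\le\beta$ and $\sum_{j\ge2}\lambda_j\le\tau^2\tr B_n$. The eigenvalue equation gives
$$\lambda_1-1=\tau^2\langle\bar u,(\lambda_1-\tau^2B_n)^{-1}\bar u\rangle\le\frac{\tau^2\|\bar u\|^2}{1-\beta}.$$
Therefore
\begin{equation}\label{eq:second}
\sum_m\tau^{2m}\|L_{n,m}\|^2\le\lambda_1^n\prod_{j\ge2}\frac1{1-\lambda_j}\le\exp\Big(\tau^2\,\frac{n\|\bar u\|^2+\tr B_n}{1-\beta}\Big)\le C .
\end{equation}

\paragraph{The limit} The tensors $n^{-l/2}\sum_iu_i^{\otimes l}$ converge to $v$ for $l=1$ and to $B$ for $l=2$. By (c) they converge to zero for $l\ge3$. By inclusion-exclusion, a sum over distinct indices is a sum over partitions of products of such tensors, a block of size $l$ having weight $(-1)^{l-1}(l-1)!$. Hence $n^{m/2}K_{n,m}$ converges in $L^2(\mu^{\otimes m})$ to a kernel $K_m$. It is the sum, over the partitions into singletons and pairs, of the tensor products of $v$ and $-B$. Equivalently,
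$$\sum_{m\ge0}\frac{\langle K_m,\varphi^{\otimes m}\rangle}{m!}=\exp\big(\langle v,\varphi\rangle-\tfrac12\langle B\varphi,\varphi\rangle\big).$$

By \citet{DM83}, for symmetric square-integrable kernels $K_m$ with mean zero in each variable, the statistics $n^{-m/2}\sum_{j_1<\dots<j_m}K_m(x_{j_1},\dots,x_{j_m})$ converge jointly in law under $\mu^{\otimes n}$ to $I_m(K_m)/m!$. Here $I_m$ is the multiple integral with respect to an isonormal Gaussian process on the mean-zero subspace of $L^2(\mu)$. Since $\tau>1$, the bound \eqref{eq:second} controls the tail of the expansion uniformly in $n$. So $L_n(1)$ converges in law to $L:=\sum_mI_m(K_m)/m!$, and
$$\E\big[Le^{I_1(\varphi)}\big]=\exp\big(\langle v,\varphi\rangle+\tfrac12\langle(\Id-B)\varphi,\varphi\rangle\big).$$
Thus $L$ is the density of the Gaussian law with mean $v$ and covariance $\Id-B$ with respect to the isonormal law. By (b) and the Feldman-H\'ajek theorem these laws are equivalent, so $L>0$ almost surely and $\E L=1$. Le Cam's first lemma \citep[Lemma 6.4]{vdV98} gives mutual contiguity.\qed

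\subsection{Proof of Lemma \ref{lem:gaussian}}\label{app:gaussian}

We first extend \eqref{eq:bessel} to all square-integrable functionals. Let $\Pi_i$ be the orthogonal projection, in the Gaussian space generated by all the variables, onto the subspace generated by $Z_i^*$. By duality, \eqref{eq:bessel} says that $\sum_i\Pi_i\preceq C_0\Id$. On the $m$-th Wiener chaos, $m\ge1$, conditional expectation given $Z_i^*$ acts as $\Pi_i^{\otimes m}$, and $\Pi_i^{\otimes m}\preceq\Pi_i\otimes\Id^{\otimes(m-1)}$. These projections therefore sum to at most $C_0\Id$ on each chaos. Dualising again,
\begin{equation}\label{eq:variance}
\Var\Big(\sum_iF_i(Z^*_i)\Big)\le C_0\sum_i\Var\big(F_i(Z_i^*)\big).
\end{equation}
Summing over coordinates, this also holds for $F_i$ with values in a separable Hilbert space.

Diagonalise the covariance of $Z_1^*$ in $H$. Its eigenvalues $\sigma_j$ are summable. In the corresponding coordinates, $\gamma_z=\bigotimes_j\mathcal N(z_j,1)$ and $\mu=\bigotimes_j\mathcal N(0,1+\sigma_j)$. Let $1+u_i$ be the density of $\gamma_{Z_i^*}$ with respect to $\mu$, and let $(e_\alpha)$ be the orthonormal Hermite basis of $L^2(\mu)$. By Mehler's formula, the variables $\langle u_i,e_\alpha\rangle$, $\alpha\ne0$, are centred and uncorrelated, with variances
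$$\rho^\alpha:=\prod_j\Big(\frac{\sigma_j}{1+\sigma_j}\Big)^{\alpha_j}.$$
Hence $\E\|u_i\|^2=\prod_j(1+\sigma_j)-1<\infty$, and $B:=\E[u_i\otimes u_i]$ has norm $\max_j\sigma_j/(1+\sigma_j)<1$.

By \eqref{eq:variance}, $\E\langle\sqrt n\,\bar u,e_\alpha\rangle^2\le C_0\rho^\alpha$. This bound is summable, so $\sqrt n\,\bar u$ is tight in $L^2(\mu)$. Applying \eqref{eq:variance} to $u_i\otimes u_i\,\ind_{\{\|u_i\|\le M\}}$ and then letting $M\to\infty$ shows that $B_n\to B$ in probability, in Hilbert-Schmidt norm. The $\|u_i\|^2$ are identically distributed and integrable, so $\tr B_n=O_p(1)$ and $\max_i\|u_i\|^2=o_p(n)$.

Given $\delta>0$, there are therefore events $\Omega_n$ of probability at least $1-\delta$ on which the following hold: $\sqrt n\,\bar u$ lies in a fixed compact set, conditions (b) and (c) of Lemma \ref{lem:shuffle} hold uniformly, and $\sum_i\|Z_i-Z_i^*\|_H^2$ is bounded. Choose any outcomes $\omega_n\in\Omega_n$. Applying Lemma \ref{lem:shuffle} along subsequences on which $\sqrt n\,\bar u$ converges gives $\Sym(\gamma_{Z^*_1},\dots,\gamma_{Z_n^*})\mc\mu^{\otimes n}$. The Cameron-Martin formula gives $\bigotimes_i\gamma_{Z_i}\mc\bigotimes_i\gamma_{Z_i^*}$, and shuffling preserves this. So $\Sym(\gamma_{Z_1},\dots,\gamma_{Z_n})\mc\mu^{\otimes n}$ along every such sequence of outcomes, that is, uniformly on $\Omega_n$. Since $\delta$ is arbitrary, the lemma follows.\qed

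\subsection{Proof of Theorem \ref{th:contiguity}}\label{app:contiguity}

Put $q:=|\theta_1|/\theta_2<1$ and $\mu:=\mu_{\theta_*}$.

\paragraph{Step 1: the graph has few cycles} For $l,m\ge0$ and a node $i$, let
$$e_i(l,m):=\big(\An^l(\An^\top)^m\big)_{ii}-k^{-l}\ind_{\{l=m\}},\qquad\delta_i:=\sum_{l,m\ge0}q^{l+m}e_i(l,m).$$
Number the $k$ neighbours of each node, so that a walk from $i$ is a word in $\{1,\dots,k\}$. Then $e_i(l,m)$ is the proportion of pairs of words, of lengths $l$ and $m$, which are different but end at the same node. In particular $0\le e_i(l,m)\le1$. Since there are no loops, $e_i(l,m)=0$ for $l+m\le1$.

The uniform $k$-regular directed graph is the directed configuration model conditioned to have no loops or multiple edges. This event has probability bounded away from zero for large $d$ \citep{COC13}. In the configuration model, expose the edges along two different words. Their endpoints can coincide only if one of at most $l+m$ newly exposed edges leads to a node already visited. This has probability at most $C(l+m)^2/d$. As $e_i(l,m)\ge0$, conditioning costs only a constant factor, and $\E\sum_i\delta_i\le C$.

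In Steps 2 to 4, we fix a sequence of $k$-regular graphs with $\sum_i\delta_i\le M$ for some constant $M$. Then $\sum_i\delta_i^2\le M^2$.

\paragraph{Step 2: spectral densities} We normalise spectral densities so that $\mu_\lambda$ has density $(\omega^2+\lambda^2)^{-1}$. The stationary process $(\YY_t)_{t\in\R}$ has spectral density $f(\omega)=\mathbf J(\omega)^{-1}$, where
$$\mathbf J(\omega):=(\mathrm i\omega\Id+\Q)^*(\mathrm i\omega\Id+\Q)=\omega^2\Id+\mathrm i\omega(\Q^\top-\Q)+\Q^\top\Q .$$
The matrix $\An$ is doubly stochastic, so $\|\An\|\le1$ and $\|\Q\|\le2\theta_2$. With $z:=\theta_2+\mathrm i\omega$, we have the norm-convergent expansion
\begin{equation}\label{eq:neumann}
f(\omega)=|z|^{-2}\sum_{l,m\ge0}(-\theta_1/z)^l(-\theta_1/\bar z)^m\,\An^l(\An^\top)^m .
\end{equation}
Replacing the diagonal entries of $\An^l(\An^\top)^m$ by $k^{-l}\ind_{\{l=m\}}$ gives $f_*(\omega):=(|z|^2-\theta_1^2/k)^{-1}=(\omega^2+\theta_*^2)^{-1}$. Since $|\theta_1/z|^{l+m}\le q^{l+m}\theta_2^2|z|^{-2}$ for $l+m\ge2$,
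\begin{equation}\label{eq:marginal}
|f_{ii}(\omega)-f_*(\omega)|\le\theta_2^2\,\delta_i\,|z|^{-4}.
\end{equation}

\paragraph{Step 3: extracting independent noise} Let $S$ be a set of nodes with no edge between any two of them, in either direction. Let $\Id_S$ be the coordinate projection on $S$. As $\Q_{SS}=\theta_2\Id$, the term of $\mathbf J_{SS}$ which is linear in $\omega$ vanishes, and $\mathbf J_{SS}\preceq(\omega^2+4\theta_2^2)\Id$. In the formula $x^*\mathbf J^{-1}x=\sup_y(2\operatorname{Re}x^*y-y^*\mathbf Jy)$, restrict $y$ to be supported by $S$. This gives
$$f(\omega)\succeq(\omega^2+4\theta_2^2)^{-1}\Id_S .$$
With $f_0(\omega):=(\omega^2+9\theta_2^2)^{-1}$, the matrix $f-f_0\Id_S$ is therefore a spectral density. We may thus realise
\begin{equation}\label{eq:split}
Y^{(i)}=Z_i+\xi_i\quad(i\in S),\qquad Y^{(i)}=Z_i\quad(i\notin S).
\end{equation}
Here $Z$ is stationary Gaussian with density $f-f_0\Id_S$. The $\xi_i$ are independent of each other and of $Z$, and have law $\gamma:=\mu_{3\theta_2}$ on $[0,T]$.

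Let $g:=f_{SS}-f_0\Id$ be the spectral density of $(Z_i)_{i\in S}$. Since $\An_{SS}=0$, the expansion \eqref{eq:neumann} gives $f_{SS}=|z|^{-2}\Id+O(|z|^{-4})$ in operator norm. Together with the lower bound on $f$, this yields
\begin{equation}\label{eq:g}
c|z|^{-4}\Id\preceq g(\omega)\preceq C|z|^{-4}\Id .
\end{equation}
The scalar $g_*:=f_*-f_0$ obeys the same bounds, because $0<\theta_*\le\theta_2$.

The Cameron-Martin space of $\gamma$ is $H=H^1[0,T]$, with
$$\|h\|_H^2=6\theta_2h(0)^2+\int_0^T(h'+3\theta_2h)^2dt .$$
A centred stationary Gaussian process with spectral density at most $a|z|^{-4}$ has paths in $H$, and its mean squared norm is at most $Ca$. In particular $Z_i\in H$ for $i\in S$.

Let $Z_i^*$ be obtained from $Z_i$ by the linear filter with transfer function $(g_*/g_{ii})^{1/2}$. Its spectral density is $g_*$, so the convolution of its law with $\gamma$ is $\mu$. The density of $Z_i-Z_i^*$ is $(g_{ii}^{1/2}-g_*^{1/2})^2$, which is at most $C\delta_i^2|z|^{-4}$ by \eqref{eq:marginal} and \eqref{eq:g}. Hence
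$$\E\sum_{i\in S}\|Z_i-Z^*_i\|_H^2\le CM^2 .$$
By \eqref{eq:g}, the joint spectral density of $(Z_i^*)_{i\in S}$ is dominated by $Cg_*\Id$, which gives \eqref{eq:bessel}. Lemma \ref{lem:gaussian} therefore applies whenever $|S|\to\infty$.

\paragraph{Step 4: one colour at a time} Ignoring directions, the graph has maximal degree at most $2k$. By \citet{HS70}, its nodes can be partitioned into sets $S_1,\dots,S_{2k+1}$ without internal edges, whose sizes differ by at most one. Shuffle the paths within each set, independently and uniformly. Let $X_a$ be the resulting list for $S_a$, and let $P^{(a)}$ be the law of $X_{\le a}:=(X_1,\dots,X_a)$.

Use \eqref{eq:split} with $S=S_a$, and condition on $Z$ and on the first $a-1$ shuffles. Then $X_{\le a-1}$ is fixed, and $X_a$ has law $\Sym(\gamma_{Z_i}:i\in S_a)$. For an event $E$, let $E'$ be its section at $X_{\le a-1}$. We have
$$P^{(a)}(E)=\E\big[\Sym(\gamma_{Z_i}:i\in S_a)(E')\big],\qquad\big(P^{(a-1)}\otimes\mu^{\otimes|S_a|}\big)(E)=\E\big[\mu^{\otimes|S_a|}(E')\big].$$
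Lemma \ref{lem:gaussian} gives $P^{(a)}\mc P^{(a-1)}\otimes\mu^{\otimes|S_a|}$. By induction on $a$, we get $P^{(2k+1)}\mc\mu^{\otimes d}$. Now shuffle all $d$ paths, which leaves $\mu^{\otimes d}$ invariant. We obtain $\overline P_{\A}\mc\mu^{\otimes d}$, where $\overline P_\A$ is the law of the process on the graph $\A$ after a uniform relabelling.

\paragraph{Step 5: averaging over the graph} The uniform graph is invariant under relabelling, so $P_d^{\bth,k}=\E\overline P_\A$. Suppose that $\mu^{\otimes d}(E_d)\to0$. Step 4 holds for every sequence of graphs with $\sum_i\delta_i\le M$, so $\overline P_\A(E_d)\to0$ uniformly over them. By Step 1, $\limsup_dP_d^{\bth,k}(E_d)\le C/M$ for every $M$, and the limit is zero.

Conversely, suppose that $P_d^{\bth,k}(E_d)\to0$. Choose $M$ such that the graphs with $\sum_i\delta_i\le M$ have probability at least $1/2$. One of them satisfies $\overline P_\A(E_d)\le2P_d^{\bth,k}(E_d)$, and Step 4 gives $\mu^{\otimes d}(E_d)\to0$.\qed

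\subsection{Proof of Theorem \ref{th:dichotomy} and Proposition \ref{prop:edges}}\label{app:dichotomy}

\paragraph{The upper bound} Apply Theorem \ref{th:rate} and Remark \ref{rem:stationary} with $s=d$, $R=4K+10$ and $N=\lceil R(\log d)^2\rceil$.

\paragraph{The case $\nu=0$} Since $\Theta$ has non-empty interior, it contains points $\bth,\bth'$ with the same value of $\theta_2^2-\theta_1^2$ and different values of $\psi$. Theorem \ref{th:contiguity} gives $P_d^{\bth,1}\mc P_d^{\bth',1}$, and $1$-regular graphs belong to $\mathcal G_d(K)$. If $\mathcal R_d\to0$ along a subsequence, some estimators would converge to $\psi(\bth)$ under the first law and to $\psi(\bth')$ under the second. This contradicts contiguity.

\paragraph{Two entropy bounds} Let $\A$ be a directed cycle through all the nodes, and let $P_{\bth,\A}$ be the law of the paths. Let $P_0$ be the law of $(\mathbb X+\LL_t)_{t\le T}$, where $\mathbb X\sim\mathcal N(0,\Id)$ is independent of $\LL$. We claim that
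\begin{equation}\label{eq:kl}
\KL(P_{\bth,\A}\|P_{\bth',\A})\le Cd\,\|\bth-\bth'\|^2,\qquad\KL(P_{\bth,\A}\|P_0)\le Cd .
\end{equation}
By convexity, it suffices to condition on the two-sided path of $\JJ$ and to average the resulting divergences.

Given $\JJ$, the value $\YY_0$ is Gaussian, with mean $\int_{-\infty}^0e^{t\Q}d\JJ_t$ and covariance $\int_0^\infty e^{-t\Q}e^{-t\Q^\top}dt$. Let $\Q'$ correspond to $\bth'$. The singular values of $e^{-t\Q}$ lie in $[e^{-Ct},e^{-ct}]$, and $\|e^{-t\Q}-e^{-t\Q'}\|\le C\|\bth-\bth'\|te^{-ct}$. So the covariance has spectrum in $[c,C]$ and is Lipschitz in $\bth$ in operator norm. The mean has expected squared norm at most $Cd$, and the difference of the two means has expected squared norm at most $Cd\|\bth-\bth'\|^2$. The formula for the divergence between Gaussian laws now gives \eqref{eq:kl} for the initial values.

By Girsanov's theorem, the rest of the path adds $\frac12\E\int_0^T\|(\Q-\Q')\YY_t\|^2dt$ to the first divergence and $\frac12\E\int_0^T\|\Q\YY_t\|^2dt$ to the second. Since $\E\|\YY_t\|^2\le Cd$, the claim follows.

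\paragraph{The lower bound for $\nu\ne0$} Take interior points $\bth,\bth'$ of $\Theta$ which differ by $cd^{-1/2}$ in the relevant coordinate, with $c$ small. By \eqref{eq:kl} and Pinsker's inequality, the two laws on a fixed cycle are within $1/2$ in total variation. Le Cam's two-point bound gives $\mathcal R_d\ge cd^{-1/2}$.

\paragraph{Recovery of edges} Let $X$ be the number of true edges in $\widehat E$. A given set of $j$ ordered pairs is contained in a uniform directed cycle with probability at most $(d-1-j)!/(d-1)!$ if $j<d$, and at most $1/(d-1)!$ if $j=d$. Both are at most $(C/d)^j$. Suppose that the paths are drawn from $P_0$ independently of the cycle, with expectation $\E_0$. Expanding over the subsets of $\widehat E$ gives
$$\E_0\,d^X\le\E_0(1+d)^X\le\sum_j\binom{Kd}{j}d^j(C/d)^j=(1+C)^{Kd}.$$
By the variational formula for relative entropy and \eqref{eq:kl},
$$(\log d)\,\E X\le Cd+\log\E_0\,d^X\le Cd.$$
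This proves Proposition \ref{prop:edges}.\qed

\begin{thebibliography}{99}

\bibitem[Bai \& Hsing(2005)]{BH05}
Bai, Z. \& Hsing, T. (2005), `The broken sample problem', \emph{Probability Theory and Related Fields} \textbf{131}, 528--552.

\bibitem[Bento et al.(2010)]{BIM10}
Bento, J., Ibrahimi, M. \& Montanari, A. (2010), `Learning networks of stochastic differential equations', \emph{Advances in Neural Information Processing Systems} \textbf{23}.

\bibitem[Chen \& Veraart(2026)]{ChV26}
Chen, J. \& Veraart, A. E. D. (2026), `Edge-indexed network time series with graph Ornstein-Uhlenbeck dynamics', arXiv:2605.15907.

\bibitem[Chen \& Olvera-Cravioto(2013)]{COC13}
Chen, N. \& Olvera-Cravioto, M. (2013), `Directed random graphs with given degree distributions', \emph{Stochastic Systems} \textbf{3}, 147--186.

\bibitem[Courgeau \& Veraart(2022a)]{CV22a}
Courgeau, V. \& Veraart, A. E. D. (2022a), `Likelihood theory for the graph Ornstein-Uhlenbeck process', \emph{Statistical Inference for Stochastic Processes} \textbf{25}, 227--260. arXiv:2005.12720.

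\bibitem[Courgeau \& Veraart(2022b)]{CV22b}
Courgeau, V. \& Veraart, A. E. D. (2022b), `High-frequency estimation of the L\'evy-driven graph Ornstein-Uhlenbeck process', \emph{Electronic Journal of Statistics} \textbf{16}, 4863--4925.

\bibitem[Crisanti \& Sompolinsky(1987)]{CS87}
Crisanti, A. \& Sompolinsky, H. (1987), `Dynamics of spin systems with randomly asymmetric bonds: Langevin dynamics and a spherical model', \emph{Physical Review A} \textbf{36}, 4922--4939.

\bibitem[Delattre \& Fournier(2016)]{DF16}
Delattre, S. \& Fournier, N. (2016), `Statistical inference versus mean field limit for Hawkes processes', \emph{Electronic Journal of Statistics} \textbf{10}, 1223--1295.

\bibitem[Demanet \& Townsend(2019)]{DT19}
Demanet, L. \& Townsend, A. (2019), `Stable extrapolation of analytic functions', \emph{Foundations of Computational Mathematics} \textbf{19}, 297--331.

\bibitem[de Paula et al.(2025)]{PRS25}
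de Paula, \'A., Rasul, I. \& Souza, P. C. L. (2025), `Identifying network ties from panel data: theory and an application to tax competition', \emph{Review of Economic Studies} \textbf{92}.

\bibitem[Dexheimer \& Jeszka(2026)]{DJ26}
Dexheimer, N. \& Jeszka, N. (2026), `Sparse estimation for high-dimensional L\'evy-driven Ornstein-Uhlenbeck processes from discrete observations', arXiv:2603.06176.

\bibitem[Dexheimer \& Strauch(2024)]{DS24}
Dexheimer, N. \& Strauch, C. (2024), `On Lasso and Slope drift estimators for L\'evy-driven Ornstein-Uhlenbeck processes', \emph{Bernoulli} \textbf{30}, 88--116.

\bibitem[Dynkin \& Mandelbaum(1983)]{DM83}
Dynkin, E. B. \& Mandelbaum, A. (1983), `Symmetric statistics, Poisson point processes, and multiple Wiener integrals', \emph{Annals of Statistics} \textbf{11}, 739--745.

\bibitem[Ehlich \& Zeller(1964)]{EZ64}
Ehlich, H. \& Zeller, K. (1964), `Schwankung von Polynomen zwischen Gitterpunkten', \emph{Mathematische Zeitschrift} \textbf{86}, 41--44.

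\bibitem[Ga{\"\i}ffas \& Matulewicz(2019)]{GM19}
Ga{\"\i}ffas, S. \& Matulewicz, G. (2019), `Sparse inference of the drift of a high-dimensional Ornstein-Uhlenbeck process', \emph{Journal of Multivariate Analysis} \textbf{169}, 1--20.

\bibitem[Hajnal \& Szemer\'edi(1970)]{HS70}
Hajnal, A. \& Szemer\'edi, E. (1970), `Proof of a conjecture of P. Erd\H{o}s', in \emph{Combinatorial Theory and its Applications II}, North-Holland, 601--623.

\bibitem[Han \& Niles-Weed(2024)]{HNW24}
Han, Y. \& Niles-Weed, J. (2024), `Approximate independence of permutation mixtures', arXiv:2408.09341.

\bibitem[Harchaoui et al.(2024)]{HLP24}
Harchaoui, Z., Liu, L. \& Pal, S. (2024), `Asymptotics of discrete Schr\"odinger bridges via chaos decomposition', \emph{Bernoulli} \textbf{30}.

\bibitem[Jiao et al.(2025)]{JWX25}
Jiao, S., Wu, Y. \& Xu, J. (2025), `The broken sample problem revisited: proof of a conjecture by Bai-Hsing and high-dimensional extensions', arXiv preprint.

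\bibitem[Lewbel et al.(2023)]{LQT23}
Lewbel, A., Qu, X. \& Tang, X. (2023), `Social networks with unobserved links', \emph{Journal of Political Economy} \textbf{131}, 898--946.

\bibitem[Mehta \& Veraart(2025)]{MV25}
Mehta, S. \& Veraart, A. E. D. (2025), `Statistical inference for L\'evy-driven graph supOU processes: from short- to long-memory in high-dimensional time series', arXiv:2502.08838.

\bibitem[Recke \& Hansen(2026)]{RH26}
Recke, C. O. \& Hansen, N. R. (2026), `Identifiability and estimation in continuous Lyapunov models', arXiv:2603.17142.

\bibitem[Reiers{\o}l(1950)]{Rei50}
Reiers{\o}l, O. (1950), `Identifiability of a linear relation between variables which are subject to error', \emph{Econometrica} \textbf{18}, 375--389.

\bibitem[Segal et al.(1985)]{Seg85}
Segal, J. R., Ceccarelli, B., Fesce, R. \& Hurlbut, W. P. (1985), `Miniature endplate potential frequency and amplitude determined by an extension of Campbell's theorem', \emph{Biophysical Journal} \textbf{47}, 183--202.

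\bibitem[van der Vaart(1998)]{vdV98}
van der Vaart, A. W. (1998), \emph{Asymptotic Statistics}, Cambridge University Press.

\bibitem[Zhu et al.(2017)]{Zhu17}
Zhu, X., Pan, R., Li, G., Liu, Y. \& Wang, H. (2017), `Network vector autoregression', \emph{Annals of Statistics} \textbf{45}, 1096--1123.

\end{thebibliography}
\end{document}
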